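# Faster Approximate Algorithms for k-Anonymity, with a Matching Lower Bound under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal data can be protected against linking attacks by suppressing cells until each record coincides with k−1 others. Park and Shim approximate the minimum number of suppressed cells within 2(1 + ln 2k). On a table with n records and m attributes, their running time can grow like 2^m.

We obtain the same ratio, for k ≥ 5, deterministically in time 2^{O(m/log k)} poly(n,m). More generally, every ratio ρ ≥ 2(1 + min{H_k, 2 + ln m}) is attainable in time 2^{O(m/ρ)} poly(n,m), where H_k is the k-th harmonic number. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent m/ρ is optimal up to a constant factor for ρ ≤ m^{1−ε}. This lower bound holds for binary tables, when k is at least a sufficiently large power of 2ρ and at most polynomial in m.

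**Keywords:** anonymity, data publishing, local recoding, exponential-time approximation

## 1. INTRODUCTION

Whoever publishes personal data has to hide the individuals while keeping the data useful. Deleting names is not enough, because a combination of ordinary attributes can single out a person. In the table on the left of Figure 1, anyone who knows that Eva is a pilot living in Oslo can find her record. The table on the right is *2-anonymous*: after four cells are replaced by ∗, every record occurs at least twice.

| City | Job | Age | | City | Job | Age |
|---|---|---|---|---|---|---|
| Lyon | Nurse | 30s | | Lyon | Nurse | ∗ |
| Lyon | Nurse | 40s | | Lyon | Nurse | ∗ |
| Oslo | Pilot | 50s | | ∗ | Pilot | 50s |
| Rome | Pilot | 50s | | ∗ | Pilot | 50s |

*Figure 1: A table and a 2-anonymization*

Reaching k-anonymity with the fewest suppressed cells is NP-hard [17]. Park and Shim [20] gave a 2(1 + ln 2k)-approximation that runs a greedy procedure over the closed frequent itemsets of the table. There can be 2^m such itemsets, as in the table consisting of k zero vectors and the m unit vectors.

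They also proposed trading accuracy for speed. Keeping only the itemsets that suppress fewer than m/β attributes gives the ratio O(β log k). For β ≥ 2, this leaves 2^{O((m/β) log β)} sets of attributes to examine.

This paper determines how the running time must depend on m and on the ratio. Its contributions are the following.

- For k ≥ 5 we obtain the ratio 2(1 + H_k) ≤ 2(1 + ln 2k) in time 2^{O(m/log k)} poly(n,m). Thus the guarantee of [20] is available in polynomial time for m = O(log n · log k), rather than m = O(log n).
- Every ratio ρ ≥ 2(1 + min{H_k, 2 + ln m}) is attainable in time 2^{O(m/ρ)} poly(n,m). In polynomial time this gives O(m/log(nm) + log m) for all k, improving the ratio m of Liang and Yuan [15].
- Assume randomized Gap-ETH. There is a δ > 0 such that, for every constant c, a ratio ρ ≤ m^{1−ε} is unattainable in time 2^{δm/ρ}(nm)^c. This holds on binary tables with (2ρ)^C ≤ k ≤ m^{O(1)}, where C depends on c. Theorem 5.7 gives the precise statement.

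The improvements are asymptotic. We do not optimize the constants in the exponents, and we report no experiments.

## 2. RELATED WORK

We first review results on k-anonymity and then the sources of our techniques.

Meyerson and Williams [17] gave an O(k log k)-approximation in time n^{O(k)}. Aggarwal et al. [1] gave an O(k)-approximation in polynomial time. The ratio O(log k) is due to Park and Shim [20] for suppression, and to Gionis and Tassa [11] and Kenig and Tassa [14] for generalization. These algorithms enumerate either n^{O(k)} subsets or the closed frequent itemsets. Liang and Yuan [15] gave a polynomial-time m-approximation. The problem is APX-hard on binary tables [3] and on tables with three attributes [4].

Trade-offs between exponential time and approximation have been studied for other problems. Bundling objects into blocks and stopping a greedy cover early both appear in the work of Cygan et al. [8] on set cover. Chalermsook, Laekhanukit and Nanongkai [6] proved a nearly tight trade-off for independent set. The procedure in Section 4.2 is the standard algorithm for Dilworth truncation (see [10]), applied to a function suited to our problem.

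The graph in Section 5.1 follows the method of Ishai et al. [13], which turns a secure multiparty protocol into a zero-knowledge proof. It uses Shamir sharing [21] and the multiplication of shares from [2]. Random sparsification was used to exclude dense subgraphs in a Gap-ETH reduction in [5]. The entropy form of Turán's theorem used in Lemma 5.4 is due to Chao and Yu [7].

## 3. PRELIMINARIES

### 3.1 Definitions

A table T is a multiset of n ≥ k records, each with m attributes. Equal records are treated as different elements of T.

**DEFINITION 3.1** ([17, 20]): *The* suppression length *a(S) of a nonempty S ⊆ T is the number of attributes that are not constant on S. A* (k, 2k−1)-cover *is a family Π of subsets with union T, each of size between k and 2k−1. It is a* (k, 2k−1)-partition *if the subsets are disjoint. We write a(Π) = Σ_{S∈Π} a(S).*

The function a is monotone. It satisfies a(X ∪ Y) ≤ a(X) + a(Y) whenever X and Y intersect.

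Making the records of S identical takes |S|a(S) suppressions. The optimum OPT(T) is therefore the minimum of Σ_S |S|a(S) over partitions of T into sets of size at least k. Splitting a set does not raise this cost, so we fix an optimal partition Π\* that is a (k, 2k−1)-partition.

### 3.2 2(1 + ln 2k)-Approximation

The algorithm of [20] greedily builds a cover with small a(Π) and then calls a procedure CONVERT, which we reuse.

**LEMMA 3.2** ([20, Section 4.2]): *CONVERT turns a (k, 2k−1)-cover Π into a (k, 2k−1)-partition Π′ with a(Π′) ≤ a(Π) in polynomial time. In particular, Π′ suppresses at most 2k·a(Π) cells.*

### 3.3 The Gap Exponential Time Hypothesis

Only Section 5 uses the following assumption.

**HYPOTHESIS 3.3** (randomized Gap-ETH [9, 16]): *There are constants δ₀ > 0, 0 < ε₀ < 1 and D such that no bounded-error randomized algorithm solves the following problem in time O(2^{δ₀N}). The input is a 3CNF formula with N clauses in which each variable occurs at most D times. The task is to decide whether it is satisfiable or* far from satisfiable*, meaning that every assignment violates more than ε₀N clauses.*

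The bound on occurrences loses no generality, by the linear-size reduction of [19]. By repeating literals we may assume that each clause has exactly three.

## 4. APPROXIMATION ALGORITHMS FOR K-ANONYMITY

We let the greedy procedure suppress whole blocks of attributes. This enlarges the suppression length of a group. However, a group of length u loses only a factor 1 + ln(m/u) in the greedy analysis, and this factor falls as u grows. With suitable block sizes, the loss from the blocks is therefore never multiplied by log k.

### 4.1 Candidates from Blocks of Attributes

Fix β > 0. For each integer t with 1 ≤ t ≤ min{m, m/β}, put

$$\lambda_t=\frac{m}{\beta t}\ge 1,\qquad b_t=\Big\lceil \frac{\beta}{\lambda_t}\Big\rceil .$$

Split the attributes into ⌈m/b_t⌉ *t-blocks*, each of size at most b_t.

**DEFINITION 4.1:** *A* pattern *is the empty set, the set of all attributes, or a union of at most t of the t-blocks for some t. A* candidate *is a maximal set of records that agree outside some pattern, provided it has at least k records. The family of candidates is F_β.*

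Note that T ∈ F_β.

**EXAMPLE 4.2:** *Let m = 64, β = 8 and t = 4. Then λ_t = 2, and there are 16 blocks of size 4. The 2,517 unions of at most four blocks replace the 635,376 sets of four attributes. Each union has at most 16 attributes.* ∎

Define u(0) = 0, u(t) = min{m, t·b_t} for 1 ≤ t ≤ min{m, m/β}, and u(t) = m for larger t.

**LEMMA 4.3:** *F_β can be listed in time 2^{3m/β} poly(n,m). Every S ⊆ T with |S| ≥ k lies in a candidate C with a(C) ≤ u(a(S)).*

**Proof:** Write λ = λ_t. Since m/b_t ≤ λ²t, there are at most 2λ²t t-blocks. As ln(2eλ²) ≤ 2λ, the number of unions of at most t of them is at most

$$(2e\lambda^2)^t\le e^{2\lambda t}=e^{2m/\beta}\le 2^{3m/\beta}.$$

The candidates of each pattern are found by sorting.

Now let t = a(S). If t = 0, use the empty pattern. If t > m/β, use T. Otherwise use the union of the t-blocks that contain a nonconstant attribute of S. ∎

### 4.2 FINISH: Covering the Last Records

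The greedy phase will leave a set U of fewer than 2k−1 records. Suppressing them completely requires a group of k records and may cost far more than OPT(T). We handle them as follows.

Let φ(x) be the least value of a(C) over candidates C containing the record x. For nonempty X ⊆ U, define

$$f(X)=a(X)+\max_{x\in X}\varphi(x).$$

**LEMMA 4.4:** *Given F_β and a set U with |U| < 2k−1, a procedure FINISH covers U by subsets of T with sizes in [k, 2k−1]. Their suppression lengths sum to at most*

$$\sum_{S\in\Pi^*:\ S\cap U\ne\emptyset}\big(a(S)+u(a(S))\big).$$

*It takes time |F_β| poly(n,m).*

**Proof:** For intersecting X and Y we have

$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y).\tag{1}$$

Indeed, an attribute constant on both sets is constant on their union. An attribute constant on either set is constant on their intersection. This proves (1) for a. For the maximum term, the value on X ∪ Y is the larger of the values on X and Y, and the value on X ∩ Y is at most the smaller.

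List U as x₁, x₂, …. Writing α(X) = Σ_{x∈X} α(x), define successively

$$\alpha(x_i)=\min\{f(X)-\alpha(X\setminus\{x_i\}) : x_i\in X\subseteq\{x_1,\dots,x_i\}\}.$$

By (1), each step minimizes a submodular function, which takes polynomial time [12]. By construction, α(X) ≤ f(X) for every nonempty X. The minimizer found at step i contains x_i and is *tight*, meaning that α(X) = f(X).

If X and Y are tight and intersect, then

$$\alpha(X\cup Y)\ge f(X)+f(Y)-f(X\cap Y)\ge f(X\cup Y),$$

so X ∪ Y is tight. Merging intersecting minimizers therefore partitions U into tight sets. Their f-values sum to α(U) ≤ Σ f(S ∩ U), where S ranges over the groups of Π\* that meet U. By Lemma 4.3, f(S ∩ U) ≤ a(S) + u(a(S)).

Finally, if a part X has fewer than k records, pick x ∈ X and fill X up to size k from a candidate attaining φ(x). The resulting set has suppression length at most a(X) + φ(x) ≤ f(X). ∎

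### 4.3 APPROX-BLK: Approximation with Blocks

The algorithm is shown in Figure 2. Its selection rule is that of GEN-COVER-FQ in [20].

```
Procedure APPROX-BLK(T, k, β)
1. compute F_β;  Π := ∅;  U := T
2. while |U| ≥ 2k−1 do {
3.    among the C ∈ F_β that meet U, choose one of least price
          a(C) / min{|C ∩ U|, 2k−1}
4.    let X consist of min{|C ∩ U|, 2k−1} records of C ∩ U
5.    U := U − X
6.    if |X| < k, fill X up to size k from C
7.    add X to Π }
8. add the sets returned by FINISH(U) to Π
9. return CONVERT(Π)
```

*Figure 2: The APPROX-BLK*

**THEOREM 4.5:** *For every β > 0, APPROX-BLK runs in time 2^{3m/β} poly(n,m) and has approximation ratio at most*

$$\rho=2\Big(1+\max\big\{5\beta,\ \min\{H_k,\ 2+\ln m\}\big\}\Big).$$

**Proof:** The loop has at most n rounds, so the running time follows from Lemmas 3.2, 4.3 and 4.4.

Charge each record removed in line 5 the price of the chosen candidate. These charges pay for the suppression lengths of the sets added in line 7. Since T is a candidate and |U| ≥ 2k−1 in each round, no charge exceeds m/(2k−1).

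Fix S ∈ Π\*, and put t = a(S) and u = u(t). While i records of S remain in U, the candidate given by Lemma 4.3 has price at most u/i. The total charge on S is thus at most

$$\sum_{i=|S\cap U|+1}^{|S|}\min\Big\{\frac ui,\ \frac m{2k-1}\Big\},\tag{2}$$

where U is now the set passed to FINISH. If u > 0, then (2) is at most

$$\int_0^{2k-1}\min\Big\{\frac ux,\ \frac m{2k-1}\Big\}\,dx=u\Big(1+\ln\frac mu\Big).\tag{3}$$

Let bill(S) be the charge on S, plus t + u if S meets U. By Lemma 4.4, a(Π) ≤ Σ_{S∈Π\*} bill(S). If t = 0, the bill is zero. Otherwise there are three cases.

- **When t > m/β:** Here u = m < βt, and (3) gives bill(S) ≤ (1 + 2β)t.

- **When t ≤ m/β and b_t ≥ 2:** Write λ = λ_t. Then β/λ ≤ b_t ≤ 2β/λ, and hence m/λ² ≤ u ≤ 2βt/λ. Since (1 + 2 ln λ)/λ ≤ 3/2, the bound (3) is at most 3βt. So bill(S) ≤ (1 + 5β)t.

- **When t ≤ m/β and b_t = 1:** Here u = t, and (3) gives bill(S) ≤ (3 + ln m)t. There is also a second bound. If S misses U, then (2) is at most tH_{|S|}. If S meets U, the term i = 1 is absent, and (2) is at most t(H_{|S|} − 1). In both situations

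  $$\mathrm{bill}(S)\le t(1+H_{|S|})\le t(1+H_k)\,|S|/k,$$

  because (1 + H_i)/i is decreasing.

In every case bill(S) ≤ (ρ/2)·|S|a(S)/k. Hence a(Π) ≤ ρ·OPT(T)/(2k), and Lemma 3.2 completes the proof. ∎

**COROLLARY 4.6:** *The following ratios are attainable deterministically.*

*(a) 2(1 + H_k), in time 2^{15m/H_k} poly(n,m). For k ≥ 5 this ratio is at most 2(1 + ln 2k).*

*(b) Any ρ ≥ 2(1 + min{H_k, 2 + ln m}), in time 2^{60m/ρ} poly(n,m).*

*(c) O(m/log(nm) + log m), in polynomial time.*

**Proof:** For (a), take β = H_k/5. The sequence H_k − ln k is decreasing, and H₅ < ln 10. For (b), take β = (ρ−2)/10, which is at least ρ/20 because ρ ≥ 4. For (c), take β = m/log₂(2nm). ∎

## 5. A MATCHING LOWER BOUND

We turn a formula with N clauses into a binary table with O(ρN) attributes and at most 2^{γN} records, where γ > 0 is an arbitrarily small constant.

The records will represent certain j-cliques of a graph, and a cheap group will consist of the records inside one q-clique. If the formula is far from satisfiable, there must be no cheap group at all. If it is satisfiable, nearly all records must fit into few cheap groups, although the reduction knows no satisfying assignment. Secret sharing provides this second property.

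### 5.1 The Graph of Views

Let q be a multiple of 7 with q² ≤ N. Divide q *parties* into classes of seven. A set J of parties is *safe* if it has at most two parties from each class. In a graph with one part V_i per party, a *clique over J* is a clique with exactly one vertex in V_i for each i ∈ J and no other vertices. Put η = ε₀/8.

**LEMMA 5.1:** *There is a constant C₀, depending only on D, such that each formula in Hypothesis 3.3 defines a q-partite graph G with the following properties.*

*(a) Each part has 2^L vertices, where N ≤ qL ≤ C₀N. Adjacency is decidable in time poly(N).*

*(b) Over the safe sets J of any given size, the number of cliques over J is positive and takes at most C₀q² values.*

*(c) If the formula is satisfiable, there is a distribution on q-cliques whose restriction to each safe J is uniform on all cliques over J.*

*(d) If the formula is far from satisfiable, every clique has fewer than (1−η)q vertices.*

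**Proof:** Distribute the clauses among the classes, with at most ⌈7N/q⌉ ≤ 8N/q in each. Index the parties of a class by the nonzero elements z of the field 𝔽₈. For each literal occurrence o in the class, party z holds a *share* s_o(z) ∈ 𝔽₈. Put val(o) = Σ_z s_o(z). We use three kinds of *checks*:

1. Σ_z z^e s_o(z) = 0, for each o and e = 1, 2, 3, 4.
2. Σ_z s_{o₁}(z)s_{o₂}(z)s_{o₃}(z) = 0, for each clause (o₁, o₂, o₃).
3. For any two occurrences o, o′ of a variable, val(o) + val(o′) is 0 if their signs agree and 1 otherwise.

The sum Σ_z z^e equals 1 if 7 divides e, and 0 otherwise. So the checks of the first kind say that s_o is a polynomial of degree at most 2. Its constant term is val(o). Given this, the second kind says that val(o₁)val(o₂)val(o₃) = 0. We read the value 0 as "true".

Each check has the form Σ_{i∈I} ψ_i = 0, where I is the union of one or two classes and ψ_i depends only on the shares of party i. For each check and each pair of parties in I, introduce a *pad* in 𝔽₈ held by both.

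A *view* of party i assigns values to its shares and pads, subject to one equation for each check involving i: its pads for that check must sum to ψ_i. The part V_i is the set of these views. Views of different parties are adjacent if they agree on their common pads.

Each party holds O(N/q) symbols. Add unconstrained common pads until the number c_{ii′} of pads of each pair is a multiple of ⌈N/q²⌉. This adds O(N/q) symbols per party. Then add unconstrained private symbols until all parts have the same size 2^L, with L ≥ N/q. A view is freely specified by all its symbols except one pad per check. This proves (a).

Let J be safe. In every check, each participating party of J has a pad shared with a party outside J. Hence, for any shares of J, the pad equations of J are linearly independent. The number of cliques over J is therefore

$$2^{L|J|}\cdot 8^{-\sum_{\{i,i'\}\subseteq J}c_{ii'}}.$$

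The sum in the exponent is O(N) and is a multiple of ⌈N/q²⌉. This proves (b).

For (c), fix a satisfying assignment. Choose the s_o as independent uniform polynomials of degree at most 2, with constant term 0 for a true literal and 1 for a false one. Then all checks hold.

In characteristic 2, the edges of a connected graph can be labeled to give prescribed sums at the vertices exactly when those sums add up to zero. So the pad equations of every check are solvable. Choose the pads uniformly among the solutions, and choose the unconstrained symbols uniformly.

The shares of a safe J are uniform and independent. Condition on all shares, and consider one check. Take any values for the pads held by J that satisfy the equations of J. What remains is a system on the complete graph on I∖J, whose prescribed sums again add up to zero. It is solvable, and its number of solutions does not depend on the values taken. Thus the pads of J are uniform among the solutions of its own equations. The number of those solutions does not depend on the shares, which proves (c).

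For (d), suppose a clique has at least (1−η)q vertices. Call a class *full* if all its parties appear in the clique. Adding up the pad equations shows that every check involving only full classes holds.

Declare a literal true if it has an occurrence of value 0 in a full class. This is consistent by the checks of the third kind, and it satisfies every clause in a full class. At most ηq·8N/q = ε₀N clauses remain, a contradiction. ∎

We need a precise estimate of the number of safe sets.

**LEMMA 5.2:** *If j = θq is an integer and θ ≤ 1/7, the number Z of safe sets of size j satisfies*

$$Z\ge \frac{q^j}{j!}\exp\Big(-\frac{\theta^2q}{2}-15\theta^3q\Big).$$

**Proof:** Pick j distinct parties in turn, each uniformly among those that keep the set safe. After i picks, let E_i be the number of classes picked twice. The number of available parties is

$$A_i=q-i-5E_i\ge q-3.5\,i\ge q/2.$$

Each safe sequence has probability 1/∏_{i<j}A_i, so j!·Z = 𝔼[∏_{i<j}A_i].

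The pick made after i picks increases E_i with probability at most 12i/q. Hence 𝔼[E_i] ≤ 6i²/q. Using ln(1−x) ≥ −x − x² on [0, 1/2], we get

$$\mathbb E\ln(A_i/q)\ge -i/q-43\,i^2/q^2 .$$

Sum over i < j and apply Jensen's inequality. ∎

### 5.2 Random Sparsification

Fix a constant γ > 0 and a ratio ρ with 1 ≤ ρ ≤ 2^{N^{o(1)}}. Choose parameters in the following order.

- θ is the reciprocal of an integer, with θ ≤ η/120 and 3C₀θ ≤ γ/2.
- w is a positive integer with ζ := ln(32(w+1))/w ≤ ηθ/8.
- g = 100⌈ρ⌉.
- q is the least multiple of 7/θ with θq ≥ w + 2 and

$$\exp(\eta\theta^2q/4-w-1)>2C_0\,g^2q^3.\tag{4}$$

- j = θq and σ = gq.

Here θ and w are constants, and q = O(log g) ≤ N^{o(1)}. Thus L = N^{1−o(1)}. Throughout, N is sufficiently large.

By Lemma 5.1(b), there is a family 𝒥 of safe j-sets with |𝒥| ≥ Z/(C₀q²) such that every J ∈ 𝒥 has the same number M ≥ 1 of cliques over it.

A *node* is a view together with a *tag* in {0,1}^L. There are q·2^{2L} ≤ 2^{3L} nodes. Two nodes are adjacent if their views are. Make each set of w+1 nodes a *hyperedge*, independently with probability 2^{−h}, where

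$$h=\Big\lfloor L\Big/\Big(2\tbinom qw\Big)\Big\rfloor=N^{1-o(1)}.$$

A set of nodes is *complete* if all its (w+1)-subsets are hyperedges. A *face* is a complete set of j nodes whose views form a clique over some J ∈ 𝒥. A *facet* is a complete set of q nodes whose views form a q-clique. Each facet contains exactly |𝒥| faces.

For i < q, put $\mu_i=2^{L-h\binom iw}$. Then μ_i ≥ 2^{L/2}.

**LEMMA 5.3:** *With probability 1 − o(1), both of the following hold.*

*(a) Every nonempty set B of at most σ nodes contains fewer than $32\binom qw|B|$ hyperedges.*

*(b) Let Y consist of i < q nodes of distinct parties, and let x be a view of a further party. Then there are (1 ± 1/(10q))μ_i tags τ for which (x, τ) forms a hyperedge with every w-subset of Y.*

**Proof:** Put $d=32\binom qw$. For large N we have h ≥ 2(w+1) log₂σ and hd/2 ≥ 4L. For s ≤ σ, the probability that some s nodes contain ds hyperedges is at most

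$$2^{3Ls}\big(s^{w+1}2^{-h}\big)^{ds}\le 2^{3Ls-hds/2}\le 2^{-Ls}.$$

Summing over s proves (a).

In (b), different tags involve different potential hyperedges, so the count is binomial with mean μ_i. By Chernoff's bound, it leaves the stated range with probability at most 2 exp(−2^{L/2}/(300q²)). There are only 2^{O(N)} choices of Y and x. ∎

From now on, assume that both properties hold.

**LEMMA 5.4:** *If the formula is far from satisfiable, every set B of at most σ nodes contains fewer than |𝒥|/(2g) faces.*

**Proof:** Order B by repeatedly removing a node that lies in the fewest remaining hyperedges. By Lemma 5.3(a), each node is the first node of at most $32(w+1)\binom qw$ hyperedges inside B.

Fix v ∈ B, and let R be the number of faces in B whose first node is v. Suppose R > 0. Pick one of these faces uniformly, and list its other nodes in uniformly random order as X₁, …, X_{j−1}. Let H denote entropy with natural logarithms, and put e_i = H(X_i | X₁, …, X_{i−1}). Then

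$$\ln\big((j-1)!\,R\big)=\sum_{i=1}^{j-1}e_i .$$

The set {v, X₁, …, X_w} is a hyperedge with first node v. Therefore

$$e_1+\dots+e_w\le\ln\big(32(w+1)q^w\big)=w(\ln q+\zeta).\tag{5}$$

Put K = (1−η)q. The Motzkin–Straus theorem [18] states that, in a graph with clique number at most K, two independent samples from one distribution on the vertices are adjacent with probability at most 1 − 1/K. By Lemma 5.1(d), it applies to the graph on nodes.

Given X₁, …, X_{i−1}, the nodes X_i and X_{i+1} have the same distribution and are always adjacent. Their joint law is thus supported on a set of measure at most 1 − 1/K under the product of the marginals. Their conditional mutual information is consequently at least −ln(1 − 1/K) ≥ 1/K. By exchangeability this mutual information equals e_i − e_{i+1}, so

$$e_{i+1}\le e_i-1/K.\tag{6}$$

By (5) and (6), e_w ≤ ln q + ζ. Hence e_i ≤ ln q + ζ − (i−w)/K for i ≥ w. Summing, and using j ≤ q and 1/K ≥ (1+η)/q, we obtain

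$$R\le\frac{q^j}{j!}\exp\Big(\zeta j-\frac{(j-w-1)^2}{2K}\Big)\le\frac{q^j}{j!}\exp\Big(\zeta\theta q-\frac{(1+\eta)\theta^2q}{2}+w+1\Big).$$

Both ζθq and 15θ³q are at most ηθ²q/8. Lemma 5.2 and (4) now give

$$R\le Z\exp(w+1-\eta\theta^2q/4)<\frac{Z}{2C_0g^2q^3}\le\frac{|\mathcal J|}{2g^2q}.$$

There are at most σ = gq choices of v. ∎

**LEMMA 5.5:** *The number n₀ of faces is at least |𝒥|. If the formula is satisfiable, there are at most g·n₀/|𝒥| facets that together contain all but at most n₀/g faces.*

**Proof:** Put Λ_i = μ₀μ₁⋯μ_{i−1}. Choose tags one at a time and apply Lemma 5.3(b). This shows that every i-clique of G has between 0.9Λ_i and 1.11Λ_i complete taggings. In particular, n₀ ≥ |𝒥| and n₀ ≥ 0.9|𝒥|MΛ_j.

In the same way, a complete tagging of any j vertices of a q-clique has at least 0.9Λ_q/Λ_j extensions to a complete tagging of the whole clique.

Suppose the formula is satisfiable. Draw a q-clique as in Lemma 5.1(c), and then a uniform complete tagging of it. Any given face lies in the resulting facet with probability at least

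$$\frac1M\cdot\frac{0.9}{1.11\,\Lambda_j}\ge\frac{|\mathcal J|}{2n_0}.$$

Draw ⌊g·n₀/|𝒥|⌋ facets independently. Each face is missed with probability at most e^{−g/4} ≤ 1/g. So some outcome misses at most n₀/g faces. ∎

### 5.3 Construction of the Table

Since q = O(log g), there is a constant C = C(γ) with 2^q ≤ (2ρ)^C. Let k be any integer with (2ρ)^C ≤ k ≤ 2^{N^{o(1)}}. Put

$$r=6L,\qquad m_0=\sigma r/4,\qquad k_0=|\mathcal J|/g\le k,\qquad \nu=\lceil k/k_0\rceil .$$

Assign to each node r attributes, chosen independently and uniformly from m₀ attributes. The *record of a face* has a 1 in every attribute assigned to one of its nodes, and a 0 elsewhere. The table T contains ν copies of the record of each face. It has n = νn₀ ≥ gk records.

**LEMMA 5.6:** *The table T has m₀ ≤ 300C₀ρN attributes and is constructed in time 2^{γN}. With probability 1 − o(1):*

*(a) if the formula is satisfiable, then OPT(T) ≤ nm₀/(5ρ);*

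*(b) if it is far from satisfiable, then OPT(T) ≥ nm₀/4.*

**Proof:** We have m₀ = 1.5·g·qL ≤ 300C₀ρN. Since w + 1 ≤ j, the hyperedges and faces are found by examining O(2^{3Lj}) sets of nodes, and 3Lj ≤ γN/2. All other factors in the running time, including ν and the cost of finding 𝒥, are 2^{N^{o(1)}}.

(a) Take the facets of Lemma 5.5. There are at most n₀/k₀ ≤ n/k of them. Each contains the faces of ν|𝒥| ≥ k records. All these records are zero outside a common set of at most qr = 4m₀/g attributes.

Assign each covered record to one facet containing its face. Cut the records assigned to a facet into sets of size k, filling the last set with other records of that facet. This produces at most 2n/k sets, each of suppression length at most 4m₀/g.

At most n/g records remain. Since n ≥ gk, they can be covered by at most 2n/(gk) further sets of size k. The whole cover Π thus has a(Π) ≤ 10nm₀/(gk). By Lemma 3.2,

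$$\mathrm{OPT}(T)\le 20nm_0/g\le nm_0/(5\rho).$$

(b) The probability that some σ nodes are together assigned fewer than m₀/2 attributes is at most

$$2^{3L\sigma}\cdot2^{m_0}\cdot2^{-\sigma r}=2^{-m_0}.$$

Assume this does not happen. Any set S of at least k records represents at least k/ν ≥ k₀/2 different faces. By Lemma 5.4, these faces use more than σ nodes. So at least m₀/2 attributes take the value 1 somewhere in S.

At most jr ≤ m₀/4 attributes equal 1 throughout S. Hence a(S) ≥ m₀/4 for every feasible group S. ∎

The constant 300C₀ does not depend on γ. This is why δ in the next theorem does not depend on the degree c of the polynomial factor.

**THEOREM 5.7:** *Assume randomized Gap-ETH. There is a δ > 0 such that for every c ≥ 1 there is a C with the following property. Let ρ(m) ≥ 1 be nondecreasing, with m/ρ(m) = (log m)^{ω(1)}. Let k(m) be an integer with (2ρ(m))^C ≤ k(m) ≤ m^{O(1)}. Suppose both functions are computable in time poly(m); constant functions are allowed. Then no bounded-error randomized algorithm finds a ρ(m)-approximate k(m)-anonymization of binary tables in time O(2^{δm/ρ(m)}(nm)^c).*

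**Proof:** Put C₁ = 300C₀, δ = δ₀/(4C₁), γ = δ₀/(4c) and C = C(γ). Suppose such an algorithm exists.

Given a formula with N clauses, find the least m with m/ρ(m) ≥ C₁N. Since ρ is nondecreasing and at least 1, we have m/ρ(m) ≤ C₁N + 1. The growth condition then gives log m ≤ N^{o(1)}. Thus m, ρ(m) and k(m) are all at most 2^{N^{o(1)}}.

Build the table of Lemma 5.6 for ρ = ρ(m) and k = k(m). Add zero attributes until there are exactly m, which does not change the cost of any partition. Run the algorithm.

Except with bounded error probability, it suppresses at most nm₀/5 cells if the formula is satisfiable. It suppresses at least nm₀/4 cells if the formula is far from satisfiable. The total time is at most

$$2^{\gamma N+o(N)}+O\big(2^{\delta(C_1N+1)}(2^{\gamma N}m)^c\big)\le2^{\delta_0N/2+o(N)},$$

which contradicts Hypothesis 3.3. ∎

**COROLLARY 5.8:** *Assume randomized Gap-ETH.*

*(a) For every c and every fixed k that is sufficiently large in terms of c, the ratio 2(1 + ln 2k) is unattainable in time 2^{δm/(3 ln k)}(nm)^c.*

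*(b) For every 0 < ε < 1, the ratio m^{1−ε} is unattainable in polynomial time when k is part of the input.*

**Proof:** For (a), take the constant function ρ = 2(1 + ln 2k). For large k we have (2ρ)^C ≤ k and ρ ≤ 3 ln k. For (b), we may assume that ε is rational. Take ρ(m) = ⌈m^{1−ε}⌉ and k(m) = (2ρ(m))^{⌈C⌉}. ∎

## 6. CONCLUSION

For k ≥ 5, the ratio 2(1 + ln 2k) of Park and Shim can be reached in time 2^{O(m/log k)} poly(n,m), and every larger ratio ρ in time 2^{O(m/ρ)} poly(n,m). Under randomized Gap-ETH, both exponents are optimal up to constant factors in the ranges of ρ and k given in Theorem 5.7. We do not know whether the ordinary Exponential Time Hypothesis suffices for the same lower bound.
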